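# The Efficiency of Local Polynomial Regression in Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost by basing estimates and honest confidence intervals (CIs) on local polynomial regression when nothing is assumed about the design points. The parameter is the value of a regression function at a boundary point, or a regression discontinuity parameter, and the $p$th derivative of the function is bounded. We show that the triangular kernel is optimal among nonnegative kernels in every design and at every sample size, and we derive the sharp lower bound $c_p$ on its minimax efficiency. For local linear regression, $c_2=2\sqrt2-2\approx0.828$. With normal errors, the same constant is sharp relative to all estimators, all one-sided CIs, and all 95% fixed-length CIs. For local quadratic regression, $c_3\approx0.683$, and in general $c_p$ is of exact order $\sqrt p\,(3/4)^p$. No positive bound holds under a Taylor class, with a common bandwidth on the two sides of the cutoff, or with two running variables.

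## 1 Introduction

This paper concerns the efficiency of local polynomial regression at a boundary point, the building block of inference in regression discontinuity (RD) designs. Armstrong and Kolesár (2020, AK hereafter) construct honest CIs around such estimators under a bound $M$ on the $p$th derivative of the regression function. For $p=2$, they find that local linear regression with the triangular kernel is 99.99% efficient among linear estimators. This is an asymptotic calculation, and it requires the design points to behave like a sample from a density that is positive and continuous at the boundary.

AK also point out that their CIs stay valid without such a density, provided that the worst-case bias is computed from the design at hand. This matters in practice, because running variables are often discrete, heaped, or missing near the cutoff. We ask whether efficiency, like validity, survives in an arbitrary design.

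It does, up to a constant that we determine. Take $p=2$, any design, and any linear estimator. We show that some bandwidth gives the triangular-kernel local linear estimator no larger a variance, and a worst-case bias at most $(1+\sqrt2)/2\approx1.207$ times as large. Thus, optimizing over all weights is never worth more than lowering $M$ by 17.2%. It follows that local linear regression is at least 82.8% efficient in terms of root mean squared error (RMSE) or CI length, and this figure is sharp. With normal errors, admitting nonlinear competitors does not lower it. The guarantee improves when the bias is moderate: if the 95% critical value at the RMSE optimal bandwidth is at most 2.18, the RMSE efficiency among linear estimators is at least 95.7%.

For general $p$, we characterize the sharp constant $c_p$ through a problem of $L_1$ spline approximation. We evaluate it for $p\le3$ and find its exact order as $p$ grows. We also show that no other nonnegative kernel improves on the triangular kernel in any design.

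Some choices that hardly matter in AK's asymptotics turn out to be decisive here. The worst-case efficiency drops to zero if the Hölder class is replaced by a Taylor class, or if an RD estimator must use one bandwidth on both sides of the cutoff. It is also zero with two running variables.

The closest earlier work is of two kinds. Cheng, Fan and Marron (1997) and Sidorenko and Riedel (1993) show that the triangular kernel is optimal among nonnegative kernels in the limit of a regular design, and Gao (2018) finds the minimax kernel in that limit for $p=2$. For a fixed design, minimax linear weights can be computed using the theory of Donoho (1994). Armstrong and Kolesár (2018) and Imbens and Wager (2019) do so, and compare them with local linear regression numerically in particular designs. Kolesár and Rothe (2018) study honest local linear CIs with a discrete running variable. Imbens and Wager note that the usual theory gives no reason to expect local linear regression to do well in that case. They also raise the questions of whether the uniform kernel can beat the triangular one, and whether separate bandwidths would help. We know of no earlier efficiency bound for these estimators that is uniform over designs.

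Our proofs combine Donoho's one-dimensional subfamilies with perfect splines, whose role in noiseless recovery goes back to Micchelli, Rivlin and Winograd (1976). Constants that are uniform over interpolation nodes also appear in Favard's extension problem (de Boor, 1975). To handle noise, we need a convexity property of perfect splines, which we obtain from a matrix integral of Kieburg, Kuijlaars and Stivigny (2016).

Section 2 states the main results, and Section 3 applies them to RD and kink designs. Section 4 describes settings in which they fail. The proofs are in the appendices.

## 2 General results

We observe
$$y_i=f(x_i)+\varepsilon_i,\qquad 0\le x_1<\dots<x_n,$$
where the $x_i$ are fixed and the errors are independent, with mean zero and known variances $\sigma_i^2>0$. We call $(x_i,\sigma_i)_{i\le n}$ the design. Tied observations are covered by replacing them with their precision-weighted average. We require only that at least $p$ of the $x_i$ be positive. The parameter is $T(f)=f(0)$, and $f$ lies in the Hölder class
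$$\mathcal F_p(M)=\{f:|f^{(p-1)}(x)-f^{(p-1)}(x')|\le M|x-x'|\ \text{ for all }x,x'\ge0\}.$$

A linear estimator $\sum_iw_iy_i$ has worst-case bias $Mb(w)$ and standard deviation $s(w)$, where
$$b(w)=\sup_{f\in\mathcal F_p(1)}\Big|T(f)-\sum_iw_if(x_i)\Big|,\qquad s(w)^2=\sum_iw_i^2\sigma_i^2 .$$
A local polynomial estimator is the intercept in a least squares regression of $y_i$ on $1,x_i,\dots,x_i^{p-1}$ with weights $k_i\ge0$, at least $p$ of which are positive. Let $\mathcal K$ be the set of all vectors $w$ that arise in this way. The triangular kernel with bandwidth $h\in(x_p,\infty]$ corresponds to $k_i=(1-x_i/h)_+/\sigma_i^2$, which gives the usual estimator under homoskedasticity. We denote its weights by $w_h$, and put $b_h=b(w_h)$ and $s_h=s(w_h)$.

To see why a design-free bound is possible, let $\|f\|^2=\sum_if(x_i)^2/\sigma_i^2$. For finite $h$, we show in Appendix A that there are $0<a_1<\dots<a_{p-1}<h$ and $\lambda_h>0$ such that
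$$w_{h,i}=\frac{\lambda_hF_h(x_i)}{\sigma_i^2},\qquad F_h(x)=\frac{(h-x)_+}{p!}\prod_{j<p}(a_j-x),\qquad F_h(0)=b_h+\|F_h\|s_h.\tag{1}$$
If $F_h$ belonged to $\mathcal F_p(1)$, every $w$ would satisfy $b(w)+\|F_h\|s(w)\ge F_h(0)$, and $w_h$ would lie on the bias-variance frontier. For $p\ge2$, the kink at $h$ rules this out. However, the design enters the argument only through $\|F_h\|$. So it suffices to find a smooth function that agrees with $F_h$ at zero and is nowhere larger in absolute value. The smallest achievable bound on its $p$th derivative depends only on the ratios $a_j/h$.

This leads to the following constants. For $0<a_1<\dots<a_{p-1}<1$, let
$$\rho(a)=\frac{p}{a_1\cdots a_{p-1}}\min_{v\in\mathbb R^{p-1}}\int_0^1\Big|u^{p-1}-\sum_{j<p}v_j(u-a_j)_+^{p-1}\Big|\,du,\qquad c_p=\inf_a\rho(a).\tag{2}$$
In particular, $c_1=1$.

**Theorem 2.1.** *Let $p\ge1$.*

*(i) For every design and every $w$, there is an $h\in(x_p,\infty]$ such that $s_h\le s(w)$ and $b_h\le b(w)/c_p$.*

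*(ii) For every $c>c_p$, there is a homoskedastic design with $2p-1$ points and a vector $w$ such that $b(w')>b(w)/c$ for all $w'\in\mathcal K$.*

**Theorem 2.2.** *The constants in (2) satisfy:*

*(i) $c_2=2\sqrt2-2=0.8284\ldots$*

*(ii) $c_3=3-6\nu=0.6833\ldots$, where $\nu$ is the root of $4\nu^4-8\nu+3$ in $(0,1)$.*

*(iii) $c_p\le c_2$ for all $p\ge2$, and there is an absolute constant $C$ such that*
$$C^{-1}\sqrt p\,(3/4)^p\le c_p\le C\sqrt p\,(3/4)^p.$$

For $p=2$, the least favorable designs have one point very near the boundary and a tight pair of points far from it. A local linear estimator can do no better than to extrapolate a chord. The optimal estimator also exploits the slope revealed by the distant pair.

We now turn to the three performance criteria used by AK. For worst-case bias $B$ and standard deviation $s$, they are
$$\tilde R_{\rm RMSE}=\sqrt{B^2+s^2},\qquad \tilde R_{\rm FLCI}=s\,\mathrm{cv}_{1-\alpha}(B/s),\qquad \tilde R_{\rm OCI}=2B+(z_{1-\alpha}+z_\beta)s.$$
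Here $\mathrm{cv}_{1-\alpha}(t)$ is the $1-\alpha$ quantile of $|N(t,1)|$, $z_\beta$ is a standard normal quantile, $0<\alpha<1/2$, and $\alpha<\beta<1$. With normal errors, the second criterion is the half-length of an honest fixed-length CI (FLCI). The third is the worst-case $\beta$ quantile of the excess length of an honest one-sided CI (OCI).

For a given criterion and $M>0$, let $R_{\rm tri}(M)$, $R_{\rm ker}(M)$ and $R_{\rm lin}(M)$ be the infima of $\tilde R(Mb(w),s(w))$ over the vectors $w_h$, over $\mathcal K$, and over all $w$. With normal errors, let $R_{\rm all}(M)$ be the minimax value without the restriction to linear procedures. The competitors are then all estimators, all honest CIs of nonrandom length, or all honest one-sided CIs.

**Theorem 2.3.** *For each of the three criteria, every $M>0$ and every design:*

*(i) $R_{\rm tri}(M)=R_{\rm ker}(M)$.*

*(ii) $R_{\rm lin}(M)\ge R_{\rm tri}(c_pM)\ge c_pR_{\rm tri}(M)$.*

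*(iii) Suppose that the errors are normal and $p\ge2$. For the FLCI criterion, suppose also that $z_{1-\alpha}\ge c_pz_{1-\alpha/2}$. Then $R_{\rm all}(M)\ge c_pR_{\rm tri}(M)$.*

*The infimum of $R_{\rm lin}(M)/R_{\rm tri}(M)$ over homoskedastic designs equals $c_p$. Under the conditions of (iii), so does that of $R_{\rm all}(M)/R_{\rm tri}(M)$.*

Part (i) makes the classical optimality of the triangular kernel exact in finite samples. Part (ii) expresses the largest possible gain from optimized weights as a change in $M$. Part (iii) is stronger than what one gets by multiplying $c_p$ by the known bounds on the efficiency of linear procedures, because the two losses peak at different signal-to-noise ratios. Its condition holds at the 95% level, since $z_{0.95}/z_{0.975}=0.839\ldots>c_2$.

**Remark 2.1.** In AK's regular designs, $R_{\rm tri}(M)$ is asymptotically proportional to $M^{1/(2p+1)}$. The first inequality in (ii) then bounds the asymptotic efficiency from below by $c_p^{1/(2p+1)}$. This equals 94.7% for $p=3$ and converges to $\sqrt3/2$ as $p\to\infty$, so the exponential decay of $c_p$ reflects irregular designs.

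A researcher who computes an FLCI also knows the ratio of worst-case bias to standard deviation. This single number yields a better guarantee.

**Theorem 2.4.** *Let $h$ minimize the worst-case RMSE of $w_h$, and let $t=Mb_h/s_h$. Then, for the RMSE criterion,*
$$\frac{R_{\rm lin}(M)}{R_{\rm tri}(M)}\ge\left(\frac{1+t^2}{1+t^2/c_p^2}\right)^{1/2}.\tag{3}$$
*For each $t_0>0$, there is a sequence of designs along which $t\to t_0$ and the two sides of (3) have the same limit.*

**Remark 2.2.** For $p\ge4$, we have no closed form for $c_p$. The results do not cover interior points, or the expected length of two-sided CIs whose length is random.

## 3 Applications

### 3.1 Regression discontinuity and kink designs

In a sharp RD design, the points lie on both sides of the cutoff $0$, and a point at $0$ counts as treated. The function $f$ belongs to the Hölder class on each side, and $T(f)=f(0+)-f(0-)$. In a kink design, $T(f)=f'(0+)-f'(0-)$, and the estimator uses the slope coefficients instead of the intercepts. We assume that each side has at least $p$ nonzero points, and we allow each side its own bandwidth.

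**Theorem 3.1.** *Theorems 2.1(i) and 2.3, and the bound (3), hold for the sharp RD parameter. For $p\ge2$, Theorems 2.1(i) and 2.3(ii)–(iii) hold for $f'(0)$ and for the kink parameter.*

In particular, once separate bandwidths are allowed, the uniform kernel cannot beat the triangular kernel for any distribution of the running variable.

### 3.2 Practical implementation

The results apply to the following procedure. Use the triangular kernel, and choose the two bandwidths by minimizing the finite-sample criterion. Then form the CI with the critical value $\mathrm{cv}_{1-\alpha}(t)$, where $t$ is the finite-sample bias-sd ratio. This is AK's implementation, apart from the second bandwidth and the precision weights under heteroskedasticity. When the criterion is RMSE, Table 1 converts the reported critical value into an efficiency guarantee.

**Table 1.** The lower bound (3), rounded down.

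| $t$ | 0.5 | 1 | 2 | $\infty$ |
|---|---|---|---|---|
| $\mathrm{cv}_{0.95}(t)$ | 2.181 | 2.646 | 3.645 | $\infty$ |
| Local linear ($p=2$) | 0.957 | 0.902 | 0.855 | 0.828 |
| Local quadratic ($p=3$) | 0.902 | 0.797 | 0.722 | 0.683 |

## 4 Comparison with other settings

AK also consider the Taylor class, defined by $|f(x)-f(0)-f'(0)x|\le Mx^2/2$. In regular designs, they find that the triangular kernel is 97% efficient under this class. They further find that a common bandwidth costs at most about 1% in RD when the variances on the two sides are comparable. Neither finding has a design-free counterpart.

**Theorem 4.1.** *Let $p=2$. In each of the following settings, and for each of the three criteria, the efficiency of the best local linear estimator relative to the best linear estimator has infimum zero over designs:*

*(i) sharp RD, with the triangular kernel and a common bandwidth;*

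*(ii) estimation of $f(0)$ under the Taylor class, with weights $k(x_i/h)/\sigma_i^2$ for any nonincreasing kernel $k\ge0$;*

*(iii) estimation of $f(0)$ for $f$ on $[0,\infty)\times\mathbb R$ with Hessian bounded by $M$ in operator norm, with any weights $k_i\ge0$.*

Thus, under a Hölder class, numerically optimized weights can yield only a bounded gain over a two-bandwidth local linear estimator when there is one running variable. With two running variables, the gain can be arbitrarily large.

## Appendix A Proofs of theorems in Section 2

### A.1 Auxiliary results

Square brackets denote divided differences, and $A(x)=\prod_{j<p}(a_j-x)$. We call $w$ *exact* if $\sum_iw_iP(x_i)=P(0)$ for all polynomials $P$ of degree less than $p$. This is equivalent to $b(w)<\infty$. For a set $I$ of $p$ indices, $w^I$ denotes the weights of polynomial extrapolation from $x_I=(x_i)_{i\in I}$ to $0$. We call $w$ *trivial* if $x_1=0$ and $w=e_1$. This is the only case in which $b(w)=0$.

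**Lemma A.1.** *(i) If $w\in\mathcal K$, then $w=\sum_I\pi_Iw^I$, for probabilities $\pi_I\propto\prod_{i\in I}k_i\prod_{i<j\in I}(x_j-x_i)^2$. For any polynomial $P$ with leading term $(-x)^p/p!$,*
$$b(w)=\frac1{p!}\sum_I\pi_I\prod_{i\in I}x_i=P(0)-\sum_iw_iP(x_i).$$

*(ii) If $w\in\mathcal K$, then $w$ is a positive multiple of $(k_iA(x_i))_i$ for some $0<a_1<\dots<a_{p-1}\le\max\{x_i:k_i>0\}$. Unless $w$ is trivial, its nonzero entries form $p$ blocks of alternating sign, the first one positive.*

*(iii) $\mathcal K$ is the set of exact vectors with at most $p-1$ sign changes.*

The mixture in (i) is Jacobi's formula, and (iii) is Theorem 3 of Sidorenko and Riedel (1993).

*Proof.* The mixture follows from Cramer's rule and the Cauchy–Binet formula. The error $f(0)-\sum_iw_i^If(x_i)$ equals $(-1)^pf[0,x_I]\prod_{i\in I}x_i$, or zero if $x_I$ contains $0$. On $\mathcal F_p(1)$, the factor $(-1)^pf[0,x_I]$ is at most $1/p!$ in absolute value, and it equals $1/p!$ at $f=P$. This proves (i).

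Least squares weights have the form $w_i=k_iQ(x_i)$, where $Q$ is the unique polynomial of degree less than $p$ that makes $w$ exact. Hence $Q(0)=\sum_ik_iQ(x_i)^2>0$. The vector $(w_ix_i)_i$ annihilates polynomials of degree at most $p-2$, so it either has at least $p-1$ sign changes or is zero. In the latter case, $w$ is trivial and $Q$ vanishes at $p-1$ positive points with $k_i>0$. This proves (ii), and necessity in (iii).

Conversely, a nontrivial exact vector has at least $p$ nonzero entries. If it has at most $p-1$ sign changes, pick $Q$ of degree less than $p$ with $Q(x_i)\neq0$ and $w_iQ(x_i)\ge0$ for all $i$, and set $k_i=w_i/Q(x_i)$. The trivial vector is $w^{\{1,\dots,p\}}$. ∎

For the triangular kernel, part (ii) gives the form of the weights in (1). Put $\delta_h=\|F_h\|$. Then $s_h=\lambda_h\delta_h$ and $\sum_iw_{h,i}F_h(x_i)=\delta_hs_h$. Part (i) with $P=A(x)(h-x)/p!$ gives the last identity in (1).

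Now fix $a$ as in (2), let $v$ be a minimizer, and let $W(u)=u^{p-1}-\sum_jv_j(u-a_j)_+^{p-1}$. Suppose that $f^{(p-1)}$ is $L$-Lipschitz on $[0,1]$ and $f^{(j)}(1)=0$ for $j<p$. Taylor's formula at $1$ gives
$$\Big|f(0)-\sum_jv_jf(a_j)\Big|=\frac{\big|\int_0^1Wf^{(p)}\big|}{(p-1)!}\le\frac{L}{p!}\,\rho(a)\prod_ja_j.\tag{4}$$

**Lemma A.2.** *Let $p\ge2$. There are knots $\tau_1<\dots<\tau_{p-1}<\tau_p=1$, with $\tau_j>a_j$, such that the function*
$$g(x)=2\sum_{i<p}(-1)^{i-1}(\tau_i-x)_+^p+(-1)^{p-1}(1-x)_+^p$$
*lies in $\mathcal F_p(p!)$ and factors as $g=A\phi$ on $[0,\infty)$. The function $\phi$ is convex, positive on $[0,1)$, zero on $[1,\infty)$, and satisfies $\phi(0)=\rho(a)$. In particular, $\phi(x)/(1-x)$ is nonincreasing on $[0,1)$.*

*Proof.* The polynomials $u^{p-1}$ and $(u-a_j)^{p-1}$ are linearly independent, so $W$ vanishes on no interval. The first-order condition for $v$ therefore says that $\psi=\operatorname{sign}W$ is orthogonal on $[0,1]$ to each $(u-a_j)_+^{p-1}$. Define
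$$g(x)=p\int_0^1\psi(u)(u-x)_+^{p-1}\,du.$$
Then $g\in\mathcal F_p(p!)$, $g(a_j)=0$, and $g(0)=p\int_0^1|W|=\rho(a)A(0)>0$.

The step function $W^{(p-1)}$ has at most $p-1$ sign changes, and integrating from zero cannot add any. So $\psi$ has at most $p-1$ sign changes. On the other hand, $g$ vanishes at $a_j,\dots,a_{p-1}$ and to order $p$ at $1$. By Rolle's theorem, $g^{(p-1)}$ has at least $p-j+1$ zeros in $[a_j,1]$, so $\psi$ has at least $p-j$ sign changes in $(a_j,1)$. Thus $\psi$ changes sign at exactly $p-1$ points $\tau_j>a_j$. Since $\psi=1$ near zero, $g$ has the stated form.

Theorem 2.3 of Kieburg, Kuijlaars and Stivigny (2016), with exponent one, states the following. Let $\tau,\xi\in\mathbb R^p$ each have distinct entries, let $U$ be a Haar distributed $p\times p$ unitary matrix, and let $H=U\operatorname{diag}(\tau)U^*$. Then
$$\det\big[(\tau_i-\xi_j)_+^p\big]_{i,j\le p}=C_p\,\Delta(\tau)\Delta(\xi)\,E\big[\det(H-\operatorname{diag}\xi)\,1\{H-\operatorname{diag}\xi\succ0\}\big],$$
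where $\Delta$ is the Vandermonde determinant and $C_p>0$.

Take $\xi=(a_1,\dots,a_{p-1},x)$, and call the left-hand side $D(x)$. Write
$$H-\operatorname{diag}\xi=\begin{pmatrix}N&q\\q^*&H_{pp}-x\end{pmatrix},\qquad Y=H_{pp}-q^*N^{-1}q .$$
Neither $N$ nor $Y$ depends on $x$. Since $\Delta(\xi)=\pm\Delta(a)A(x)$, taking a Schur complement shows that $D(x)$ is a nonzero constant times $A(x)\phi_0(x)$, where
$$\phi_0(x)=E\big[\det(N)\,1\{N\succ0\}\,(Y-x)_+\big].$$
The function $\phi_0$ is convex. It vanishes for $x\ge1$, because $Y\le H_{pp}\le1$ when $N\succ0$. It is positive for $x<1$, because $\tau_j>a_j$ makes $H-\operatorname{diag}\xi$ positive definite for $U$ near the identity.

In particular, $D$ is not identically zero, so the matrix $[(\tau_i-a_j)_+^p]$ has rank $p-1$. Hence, up to scale, only one combination of the functions $(\tau_i-x)_+^p$ vanishes at every $a_j$. Both $g$ and $D$ are such combinations. Thus $g=A\phi$ with $\phi$ a multiple of $\phi_0$, and the multiple is positive since $g(0)>0$. ∎

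The proof of Theorem 2.2 uses only (4) and Lemma A.2, so we may use $c_p>0$ in what follows.

**Lemma A.3.** *For every finite $h>x_p$ and every $w'$,*
$$b(w')/c_p+\delta_hs(w')\ge b_h+\delta_hs_h.\tag{5}$$

*Proof.* If $p=1$, let $G=F_h$. Otherwise, apply Lemma A.2 to the points $a_j/h$ from (1), and let $G(x)=h^pg(x/h)/(p!\,\phi(0))$. Then $G\in\mathcal F_p(1/c_p)$, $G$ vanishes on $[h,\infty)$, and
$$G(x)=F_h(x)\,\frac{\phi(x/h)}{(1-x/h)\,\phi(0)}\qquad(0\le x<h).\tag{6}$$
The last factor is positive, nonincreasing, and equal to one at zero. So $G(0)=F_h(0)$ and $\|G\|\le\delta_h$. By the Cauchy–Schwarz inequality,
$$b(w')/c_p\ge G(0)-\sum_iw_i'G(x_i)\ge F_h(0)-\delta_hs(w').$$
Now use (1). ∎

**Lemma A.4.** *Let $w$ minimize $J(b(w),s(w))$ over $\mathcal K$. Suppose that $J$ is continuously differentiable near $(b(w),s(w))$, with positive partial derivatives $J_b$ and $J_s$ at that point, and put $\delta=J_s/J_b$. Then $w=w_h$ for some finite $h$, and (5) holds with $\delta$ in place of $\delta_h$.*

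*Proof.* Suppose first that $w$ is nontrivial. Let $\varsigma\in\{-1,1\}^n$ have at most $p-1$ sign changes and satisfy $\varsigma_iw_i\ge0$ for all $i$. By Lemma A.1, the exact vectors $w'$ with $\varsigma_iw_i'\ge0$ for all $i$ form a polyhedron inside $\mathcal K$, on which $b$ is linear. Put $\lambda=s(w)/\delta$. The Kuhn–Tucker conditions give a polynomial $P$ with leading term $(-x)^p/p!$ such that
$$\sigma_i^2w_i=\lambda P(x_i)\ \text{ if }w_i\ne0,\qquad \varsigma_iP(x_i)\le0\ \text{ if }w_i=0.$$
At least $p$ weights are nonzero, so $P$ does not depend on $\varsigma$.

By Lemma A.1(ii), $P$ has a root $a_j$ between the $j$th and $(j+1)$th blocks of $w$. Its leading term forces one more root $h$ beyond the last block. Thus $P=A(x)(h-x)/p!$ with $h>x_p$.

Now choose $\varsigma_i$ to be the sign of $A$ just to the right of $x_i$. Then $\varsigma_iP(x_i)=|P(x_i)|$ for $x_i<h$, so a weight at such a point vanishes only if $P(x_i)=0$. Hence $\sigma_i^2w_i=\lambda A(x_i)(h-x_i)_+/p!$ for all $i$. Since $w$ is exact, $w=w_h$, and $\delta_h=s(w)/\lambda=\delta$.

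If $w$ is trivial, take $h=x_{p+1}$. Then $w=w_h$ and $\delta_h=\bar b/\sigma_1$, where $\bar b=x_2\cdots x_{p+1}/p!$. The vectors
$$(1-\gamma)e_1+\gamma w^{\{2,\dots,p+1\}},\qquad0\le\gamma\le1,\tag{7}$$
lie in $\mathcal K$, with $b=\gamma\bar b$ and $s=(1-\gamma)\sigma_1+O(\gamma^2)$. Optimality of $\gamma=0$ gives $\delta\le\delta_h$. Since $b_h=0$, multiplying (5) by $\delta/\delta_h$ gives the claim. ∎

### A.2 Proof of Theorem 2.1

For (i), we may assume that $w$ is exact. By the Gauss–Markov theorem, either $w=w_\infty$ or $s(w)>s_\infty$. In the first case, take $h=\infty$.

In the second case, note that $s_h$ is continuous on $(x_p,\infty]$ and that $w_h=w^{\{1,\dots,p\}}$ for $h$ close to $x_p$. If $s_h=s(w)$ for some finite $h$, then (5) gives the result. Otherwise, $s_h<s(w)$ for all $h$, and we let $h\downarrow x_p$. If $x_1=0$, then $b_h=0$ for $h$ close to $x_p$, and we are done. If $x_1>0$, then $w_{h,p}$ is a nonzero constant while $F_h(x_p)\to0$. Hence $\lambda_h\to\infty$ and $\delta_h\to0$, and (5) gives $b(w^{\{1,\dots,p\}})\le b(w)/c_p$.

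For (ii), choose $a$ with $\rho(a)<c$, and use the design points
$$a_1,\dots,a_{p-1},\ 1,\ 1+\eta,\ \dots,\ 1+(p-1)\eta .$$
By Lemma A.1(i), every $w'\in\mathcal K$ has $b(w')\ge\bar b=\prod_ja_j/p!$.

Let $\Pi$ denote polynomial interpolation at the last $p$ points, and consider the exact estimator
$$\Pi y(0)+\sum_{j<p}v_j\big(y_j-\Pi y(a_j)\big).$$
To bound its bias, we may assume that $f^{(j)}(1)=0$ for $j<p$. Newton's interpolation formula then gives $\Pi f=O(\eta)$ on $[0,1]$, uniformly over such $f\in\mathcal F_p(1)$. By (4), the weights $w$ of this estimator satisfy $b(w)\le\rho(a)\bar b+O(\eta)$, which is less than $c\bar b$ for small $\eta$. ∎

### A.3 Proof of Theorem 2.2

**Part (i).** Here $g(x)=2(\tau_1-x)_+^2-(1-x)_+^2$. The condition $g(a)=0$ gives $\tau_1=a+(1-a)/\sqrt2$. Therefore
$$\rho(a)=\frac{2\tau_1^2-1}{a}=2\sqrt2-2+(3-2\sqrt2)a,$$
and the infimum is approached as $a\to0$.

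**Part (ii).** Put $m_j=2\tau_1^j-2\tau_2^j+1$. On $[0,1]$,
$$g(x)=m_3-3m_2x+3m_1x^2-x^3+2(x-\tau_1)_+^3-2(x-\tau_2)_+^3.\tag{8}$$
Consider the curve $m_3=0$, that is, $\tau_2^3=\tau_1^3+1/2$. Along it,
$$\frac{dm_1}{d\tau_1}=2\Big(1-\frac{\tau_1^2}{\tau_2^2}\Big),\qquad\frac{dm_2}{dm_1}=\frac{2\tau_1\tau_2}{\tau_1+\tau_2},\qquad\frac{dm_2}{d\tau_2}=4\,\frac{\tau_2}{\tau_1}(\tau_2-\tau_1).$$
Thus $m_2$ is increasing and convex as a function of $m_1$. It is concave as a function of $\tau_2$, since $\tau_2/\tau_1$ and $\tau_2-\tau_1$ both decrease along the curve. It vanishes at a single point $\tau_1=\tau^*\approx0.454$. Solving $m_2=m_3=0$ shows that $\tau_2-\tau_1=\nu$ there. Let $c=3-6\nu$ be the value of $3m_1$ at this point.

As $a\to(0,0)$, Rolle's theorem gives $g(0)\to0$ and $g'(0)\to0$, so the knots converge to the point just described. Hence $\rho(a)=g[0,a_1,a_2]\to c$, and $c_3\le c$.

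For the reverse inequality, Lemma A.2 gives $\rho(a)\ge\phi(a_1)/(1-a_1)$. Map $[a_1,1]$ affinely onto $[0,1]$, and divide $g$ by $(1-a_1)^3$. The result has the form (8), with new knots and $m_3=0$. It is negative on $(0,\bar a)$ and zero at $\bar a=(a_2-a_1)/(1-a_1)$. The lower bound on $\rho(a)$ becomes $-g'(0)/\bar a=3m_2/\bar a$, which is positive, so $\tau_1>\tau^*$. It remains to show that $c\bar a\le3m_2$.

We split the curve at $\tau_1=3/5$, where $\tau_2=0.89461\ldots$, $m_1=0.41076\ldots$ and $m_2=0.11931\ldots$

Suppose that $\tau_1\le3/5$. The function $\Lambda=3cm_1-c^2-3m_2$ is concave in $m_1$, vanishes at $\tau^*$, and exceeds $0.01$ at $\tau_1=3/5$. So $\Lambda\ge0$. Let $x=3m_2/c$. If $x\ge1$, then $x\ge\bar a$. Otherwise (8) gives $g(x)\ge x^2\Lambda/c\ge0$, and again $x\ge\bar a$.

Suppose that $\tau_1\ge3/5$. From $0=g(\bar a)\ge(1-\bar a)^3-2(\tau_2-\bar a)_+^3$, we get
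$$\bar a\le\ell(\tau_2):=\frac{\tau_2-2^{-1/3}}{1-2^{-1/3}}.$$
The function $3m_2-c\,\ell(\tau_2)$ is concave in $\tau_2$. It exceeds $0.02$ at $\tau_1=3/5$, and equals $3(2^{1/3}-1)-c>0$ at $\tau_2=1$. So it is positive in between.

**Part (iii), upper bounds.** Fix $0\le m\le p-1$, and put $l=p-1-m$. Let $a_j=j\eta$ for $j\le l$, with $\eta\to0$. Let the remaining $a_j$ tend to one, and set their coefficients to zero.

Write $K_u(x)=(u-x)_+^{p-1}$. The divided difference $(-1)^lK_u[0,a_1,\dots,a_l]$ puts coefficient $1/(a_1\cdots a_l)$ on $K_u(0)=u^{p-1}$, and it converges boundedly to $\binom{p-1}{l}u^m$ for $u\in(0,1]$. For $j\le l$, $K_u[a_1,\dots,a_j]$ converges boundedly to a nonzero multiple of $u^{p-j}$. Therefore
$$c_p\le p\binom{p-1}{l}\min_v\int_0^1\Big|u^m-\sum_{j=m+1}^{p-1}v_ju^j\Big|\,du.$$

Taking $l=1$ and $v_{p-1}=2^{1/p}$ gives $c_p\le p(2^{1/p}-1)\le c_2$.

In general, the minimum is at most the corresponding $L_2$ distance. By Müntz's formula, this distance is
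$$(2m+1)^{-1/2}\prod_{j=m+1}^{p-1}\frac{j-m}{j+m+1}=(2m+1)^{-1/2}\binom{p+m}{l}^{-1}.$$
For $m=\lfloor p/3\rfloor$, Stirling's formula gives $\binom{p-1}{l}/\binom{p+m}{l}=O((3/4)^p)$. Hence $c_p\le C\sqrt p\,(3/4)^p$.

**Part (iii), lower bound.** For each $a$, we construct a test function for (4). Below, $C$ denotes absolute constants. Define
$$\chi(\zeta)=\frac{2(2+\zeta)(1+2\zeta)}{9(1+\zeta)}=\frac29\Big(2\zeta+3-\frac1{1+\zeta}\Big),\qquad V(\zeta)=\frac{(1-\zeta)(2+\zeta)^2}{9(1+\zeta)}.$$
The difference quotient of $\chi$ is $\frac29\big[2+(1+\zeta)^{-1}(1+\zeta')^{-1}\big]$. A product of two numbers with positive real part is never a negative real number, so $\chi$ is injective on the closed unit disc minus $\{-1\}$. It maps $[-1/2,1]$ increasingly onto $[0,1]$.

Let $\zeta_j=\chi^{-1}(a_j)$, and define
$$\Psi(\zeta)=(1-\zeta)(1+\zeta)^3\,V(\zeta)^p\prod_{j<p}\frac{\zeta_j-\zeta}{1-\zeta_j\zeta},\qquad f=\Psi\circ\chi^{-1}.$$
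The function $f$ is real analytic on $[0,1]$. It vanishes at each $a_j$, and to order $p+1$ at $1$.

For $\zeta\in[-1/2,1]$, we have $(1+2\zeta)/(2+\zeta)\ge\chi(\zeta)$, because $9(1+\zeta)-2(2+\zeta)^2=(1-\zeta)(1+2\zeta)\ge0$. Since $V(-1/2)=3/4$, it follows that
$$f(0)=\frac3{16}\Big(\frac34\Big)^p\prod_j\frac{1+2\zeta_j}{2+\zeta_j}\ge\frac3{16}\Big(\frac34\Big)^p\prod_ja_j.$$
By (4), it now suffices to show that $|f^{(p)}(x)|\le Cp!/\sqrt p$ for $x\in[0,1)$.

Cauchy's formula, written in the variable $\zeta$, gives
$$\frac{f^{(p)}(x)}{p!}=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\Psi(\zeta)\chi'(\zeta)}{(\chi(\zeta)-x)^{p+1}}\,d\zeta.$$
The singularity at $-1$ is removable, and the only pole in the closed disc is $\chi^{-1}(x)$. For $\zeta=e^{i\theta}$,
$$\operatorname{Re}\chi=\frac{5+4\cos\theta}{9}=\frac{|2+\zeta|^2}{9},\qquad\operatorname{Im}\chi=\tan(\theta/2)\operatorname{Re}\chi,\qquad|V|=|\operatorname{Im}\chi|.$$
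Moreover, $|\chi'|\le\frac29(2+|1+\zeta|^{-2})=\frac29|2+\zeta|^2/|1+\zeta|^2$, and the product over $j$ has modulus one. Put $r(\theta)=|\operatorname{Re}\chi-x|/|\operatorname{Im}\chi|$. Then
$$\frac{|f^{(p)}(x)|}{p!}\le\frac2\pi\int_0^\pi|1+e^{i\theta}|^2\,\big(1+r(\theta)^2\big)^{-(p+1)/2}\,d\theta.\tag{9}$$

We claim that the set $E_\eta=\{\theta\in(0,\pi):r(\theta)\le\eta\}$ has mass at most $C\eta$ under the measure $|1+e^{i\theta}|^2d\theta$. Any two points $\theta<\theta'$ of $E_\eta$ satisfy
$$\cos\theta-\cos\theta'\le\tfrac92\,\eta\tan(\theta'/2).$$
On $(0,\pi/2]$, this gives $\theta'-\theta\le C\eta$. On $[\pi/2,\pi)$, write the points of $E_\eta$ as $\pi-u$, and let $\bar u$ be the largest such $u$. The same inequality gives $u\bar u(\bar u-u)\le C\eta$, so each $u$ is within $C\eta/\bar u^2$ of either $0$ or $\bar u$. The density is at most $\bar u^2$ at these points, which proves the claim.

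Integrating over the level sets of $r$, we conclude that (9) is at most $C\int_0^\infty(1+\eta^2)^{-(p+1)/2}d\eta\le C/\sqrt p$. ∎

### A.4 Proof of Theorem 2.3

Each criterion is homogeneous of degree one, is bounded below by a positive multiple of $s$, and has positive continuous partial derivatives for $B,s>0$. For the FLCI criterion, this follows from $\mathrm{cv}'(t)=\tanh(t\,\mathrm{cv}(t))$ and $\mathrm{cv}(t)>t$.

By Lemma A.1(iii), $\mathcal K$ is closed, so the criterion has a minimizer over $\mathcal K$. If the minimizer is trivial, it equals $w_h$ with $h=x_{p+1}$. Otherwise Lemma A.4 applies. This proves (i). Part (ii) follows from Theorem 2.1(i), monotonicity and homogeneity. For sharpness, let the common variance tend to zero in Theorem 2.1(ii), and use $R_{\rm all}\le R_{\rm lin}$.

For (iii), write $c=c_p\le c_2$. By (ii), it suffices to show that
$$R_{\rm all}(M)\ge c\,R_{\rm lin}(M/c).\tag{10}$$
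We use two standard duality formulas, which hold for a linear functional over a centrosymmetric convex class (Ibragimov and Khas'minskii, 1985; Donoho, 1994). For $\kappa>0$,
$$\inf_w\{Mb(w)+\kappa s(w)\}=\omega(\kappa):=\sup\{T(f):f\in\mathcal F_p(M),\ \|f\|<\kappa\},$$
$$\inf_w\{M^2b(w)^2+s(w)^2\}=\sup_{f\in\mathcal F_p(M)}\frac{T(f)^2}{1+\|f\|^2}.$$
We also use the Neyman–Pearson bound: a level $\alpha$ test of $-f$ has power at most $\Phi(2\|f\|-z_{1-\alpha})$ at $f$.

*One-sided CIs.* Let $[\hat c,\infty)$ be honest, let $\kappa=(z_{1-\alpha}+z_\beta)/2$, and let $f\in\mathcal F_p(M)$ have $\|f\|<\kappa$. The event $\hat c>-T(f)$ has probability at most $\alpha$ under $-f$, and hence less than $\beta$ under $f$. So the $\beta$ quantile of $T(f)-\hat c$ under $f$ is at least $2T(f)$. Thus $R_{\rm all}(M)\ge2\omega(\kappa)=R_{\rm lin}(M)$, which implies (10).

*Fixed-length CIs.* Let $\hat T\pm\ell$ be honest, and let $f\in\mathcal F_p(M)$ have $\|f\|<z_{1-\alpha}$. If $\ell<T(f)$, rejecting when $\hat T>0$ has level $\alpha$ at $-f$ and power at least $1-\alpha$ at $f$, which is impossible. Hence
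$$R_{\rm all}(M)\ge\omega(z_{1-\alpha})\ge c\inf_w\{Mb(w)/c+z_{1-\alpha/2}\,s(w)\}.$$
Since $\mathrm{cv}_{1-\alpha}(t)\le t+z_{1-\alpha/2}$, this gives (10).

*RMSE.* Let $\varrho(x)$ be the minimax mean squared error for estimating $\theta\in[-x,x]$ from one $N(\theta,1)$ observation. We claim that
$$x^2/\varrho(x)\le1+x^2/c_2^2.\tag{11}$$
Donoho, Liu and MacGibbon (1990) show that $x^2/\varrho(x)\le\frac54(1+x^2)$. Because $c_2^{-2}=(5+c_2)/4$, this gives (11) for $x^2\ge1/c_2$.

For smaller $x$, use the uniform prior on $\{-x,x\}$. With $Z$ standard normal, its Bayes risk is
$$x^2e^{-x^2/2}E[\operatorname{sech}(xZ)]\ge x^2e^{-x^2/2}(1+x^2)^{-1/2},$$
since $\operatorname{sech}y\ge e^{-y^2/2}$. So it suffices that $e^{u/2}\sqrt{1+u}\le1+u/c_2^2$ on $[0,1/c_2]$. The left-hand side is convex, and the two sides agree at zero. At $u=1/c_2$, they equal $2.716\ldots$ and $2.758\ldots$ This proves (11).

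Now let $f\in\mathcal F_p(M/c)$. The subfamily $\{\theta cf:|\theta|\le1\}$ of $\mathcal F_p(M)$ is a bounded normal mean problem with $x=c\|f\|$. By (11),
$$R_{\rm all}(M)^2\ge\frac{c^2T(f)^2}{1+c^2\|f\|^2/c_2^2}\ge\frac{c^2T(f)^2}{1+\|f\|^2}.$$
If $\|f\|=0$, the data are uninformative and the same bound holds. Taking the supremum over $f$ gives (10). ∎

### A.5 Proof of Theorem 2.4

By Theorem 2.3(i), $w_h$ minimizes $M^2b^2+s^2$ over $\mathcal K$. It is not trivial, since (7) with a small $\gamma$ would then do better. So Lemma A.4 applies with $\delta=s_h/(M^2b_h)$. For every $w$, it gives
$$(Mb_h/c_p)\,Mb(w)+s_h\,s(w)\ge M^2b_h^2+s_h^2.\tag{12}$$
The Cauchy–Schwarz inequality now yields (3).

For sharpness, take the design, the constant $\bar b$ and the vector $w$ from the proof of Theorem 2.1(ii), so that $b(w)<c\bar b$. Add an observation at zero with standard deviation $\sigma_0=t_0M\bar b$, and let the other variances tend to zero.

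By Lemma A.1(i), a vector in $\mathcal K$ that puts weight $1-\gamma$ on the new observation has $b\ge\gamma\bar b$ and $s\ge(1-\gamma)\sigma_0$. So $(b,s)$ lies in the half-plane $b/\bar b+s/\sigma_0\ge1$. The vectors (7) attain its boundary in the limit. Hence the optimal $(b_h,s_h)$ converges to the unique minimizer of $M^2b^2+s^2$ over this half-plane. This gives $t\to t_0$ and $R_{\rm tri}^2\to\sigma_0^2/(1+t_0^2)$.

Mixing the new observation with $w$ instead gives $\limsup R_{\rm lin}^2\le\sigma_0^2/(1+t_0^2/c^2)$. Now let $c\downarrow c_p$. ∎

## Appendix B Proofs of theorems in Sections 3 and 4

### B.1 Proof of Theorem 3.1

In RD, $f$ varies independently on the two sides. A linear estimator therefore has $b=b_++b_-$ and $s^2=s_+^2+s_-^2$, in terms of the two boundary problems. Applying Theorem 2.1(i) on each side gives its RD version, and Theorem 2.3(ii) follows. The proof of Theorem 2.3(iii) is unchanged. Sharpness follows by placing mirror images of the design in Theorem 2.1(ii) on the two sides.

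For Theorem 2.3(i), take a minimizer over pairs of local polynomial estimators. Its total bias is positive, since no untreated point lies at zero. So Lemma A.4 applies to each side, with the other side held fixed. For the RMSE criterion, it applies with $\delta_\pm=s_\pm/(M^2b)$. Adding the two resulting inequalities and using $s_+s_+'+s_-s_-'\le ss'$ gives (12), and hence (3).

Now let $T(f)=-f'(0)$, and define exactness and the weights $w^I$ and $w_h$ accordingly. We check the three ingredients of (5).

First, the mixture in Lemma A.1(i) holds for every regression coefficient. Let $e$ be the error of interpolating $f$ at $x_I$. By Rolle's theorem, $e'$ has $p-1$ positive zeros $\xi_j$, so
$$-e'(0)=(-1)^pf'[0,\xi_1,\dots,\xi_{p-1}]\prod_j\xi_j.$$
This is nonnegative whenever $(-1)^pf^{(p)}\ge0$. Applying this to $P\pm f$ for $f\in\mathcal F_p(1)$, with $P$ as in Lemma A.1, shows that $b_h=T(P)-\sum_iw_{h,i}P(x_i)$.

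Second, the weights $w_{h,i}=k_iQ(x_i)$ annihilate the powers $x^j$ with $0\le j<p$ and $j\ne1$. By Descartes' rule of signs, these powers form a Chebyshev system on $[0,\infty)$, so $w_h$ has at least $p-1$ sign changes. Also, $T(Q)=\sum_ik_iQ(x_i)^2>0$. Thus $Q$ is a positive multiple of a polynomial $A$ with distinct roots in $(0,h)$, and (1) holds with $T(F_h)$ in place of $F_h(0)$.

Third, the last factor in (6) is nonincreasing and $F_h(0)>0$, so $T(G)\ge T(F_h)$.

Hence (5) holds. The proof of Theorem 2.1(i) goes through, with $w_{h,p}\ne0$ for $h$ near $x_p$ whether or not $x_1=0$. Theorem 2.3(ii)–(iii) and the extension to two sides follow as before. ∎

### B.2 Proof of Theorem 4.1

We can scale all variances toward zero, so it suffices to compare worst-case biases. Take $M=1$ and let $\eta\to0$.

(i) Use the homoskedastic design $-1,-\eta^2,\eta,2\eta,1/2$. Extrapolating from the two nearest points on each side gives worst-case bias $3\eta^2/2$. A common bandwidth must exceed one, so all kernel weights on the right lie in $[1/2,1]$. In Lemma A.1(i), the pair $\{\eta,2\eta\}$ then has probability $O(\eta^2)$. So the worst-case bias is at least $(1-o(1))\eta/4$.

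(ii) Under the Taylor class, exact weights have worst-case bias $\sum_i|w_i|x_i^2/2$. Use the points $1,1+\eta,2$, with variances proportional to $\eta^2,\eta^2,1$. The estimator $2y_1-y_3$ has worst-case bias $3$. For a nonincreasing kernel, Lemma A.1(i) gives $\pi_{\{1,2\}}\ge1/3$. Every $w^I$ puts nonnegative weight on the first point, so $w_1\ge1/(3\eta)$. The worst-case bias is thus at least $1/(6\eta)$.

(iii) Use the points $X_0=(0,2\eta)$, $X_1=(1,\eta^2)$ and $X_\pm=(1\pm\eta,0)$. The weights that are unbiased for affine functions form a one-parameter family,
$$w_0=\gamma,\qquad w_1=-\frac{2\gamma}{\eta},\qquad w_\pm=\frac12\Big[1-\gamma+\frac{2\gamma\mp(1-\gamma)}{\eta}\Big].$$
At $\gamma=1$, the estimator has mean
$$f(X_0)-\frac2\eta\Big[f(X_1)-\frac{f(X_+)+f(X_-)}2\Big].$$
By Taylor's theorem, this is $f(0)+O(\eta)$, uniformly over the class.

Local linear weights have the form $k_iQ(X_i)$ with $Q$ affine. For $\eta<1$, the point $X_1$ lies in the convex hull of the other three, so such weights cannot have $w_1<0$ while $w_0,w_+,w_->0$. This rules out $|\gamma-1|\le1/2$. For the remaining values of $\gamma$, the bias at $f(x,x')=(x-1)^2/2$ is
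$$\tfrac12(\gamma-1)(1+2\eta-\eta^2)+\eta,$$
which is at least $1/4-\eta$ in absolute value. ∎
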